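# Independence weights attain the oracle limit for dose-response estimation without an outcome model

Claude

*Autonomous unpublished manuscript*

## Abstract

The independence weights of Huling, Greifer and Chen adjust for confounding of a continuous treatment by minimizing a penalized distance covariance. Their central limit theorem requires a consistent outcome model and leaves the limiting variance unidentified, and they ask whether the weights converge to the true stabilized weights. We prove this convergence, both overall and in a shrinking window around a given dose. We then show that the weighted kernel estimator, with no outcome model, is asymptotically equivalent to the doubly robust estimator that knows both nuisance functions. The result concerns the original nonnegative weights with any fixed positive penalty, in any covariate dimension. The regression function must lie in the native space of the criterion, but the generalized propensity score needs no smoothness in the covariates. Hölder continuity of the true weights of order above 1/2, in the dose alone and at the dose of interest, suffices. The result fails at every order below 1/2.

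## 1 Introduction

To estimate an average dose-response function (ADRF) from observational data, one can reweight the sample so that treatment is unrelated to the covariates, and then smooth the outcomes against the dose. The weights are computed once, without the outcomes, and serve every dose and bandwidth. The smoother, however, uses only a vanishing fraction of the sample. Weights that remove dependence overall need not remove it accurately enough on that fraction.

Huling, Greifer and Chen (2024), hereafter HGC, introduced the penalized distance covariance optimal weights (PDCOWs). Their strongest result, Theorem 3.7, states asymptotic normality of an augmented estimator. It assumes a consistent outcome model, a cap on the weights and a constant error variance. It uses a random normalization because the limit of the weights was unknown, and HGC pose mean-square convergence of the weights as an open question.

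The closest later work is Cheng and Chen (2026). They obtain uniform convergence for minimizers of a distance covariance criterion over a Sobolev class of weight functions containing the true weights. Their central limit theorem assumes that nuisance estimation is negligible (their Assumption 16). Ai, Huang and Zhang (2026) obtain an oracle expansion and uniform bands for sieve weights without a sign constraint. With splines, they require that the true weights be uniformly approximable to order $o(n^{-1/2})$ by $o(n^{1/4})$ basis functions. Sengupta and Imai (2026) prove asymptotic normality for stochastic interventions under a correctly specified finite covariate basis. The doubly robust estimators of Kennedy et al. (2017) and Colangelo and Lee (2020) need rate conditions on two nuisance estimates. For functionals estimable at rate $n^{-1/2}$, Hirshberg and Wager (2021) and Hirshberg, Maleki and Zubizarreta (2019) establish convergence of balancing weights and efficiency. Our global result is an analogue of theirs. The main work here is to localize it.

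We make three contributions. First, we answer the question of HGC under one moment condition. Second, we prove that the PDCOWs converge near a fixed dose, and that they balance the covariates there to within $o_p((nh)^{-1/2})$, where $h$ is the bandwidth. This removes the outcome model, the cap and the constant variance from Theorem 3.7 of HGC, and identifies the limit as that of the oracle doubly robust estimator. Third, we show that the regularity in the dose that we assume has the best possible exponent.

Our conditions are not all implied by those of HGC. Besides regularity in the dose, we assume a bounded conditional density, bounded covariates satisfying a lower mass bound, a compactly supported Lipschitz kernel and $nh^2\to\infty$.

The proof hides the doses near the target and reveals them one scale at a time. Comparison with a more regular problem at each scale is an idea from homogenization (Avellaneda and Lin, 1987; Armstrong and Smart, 2016). We compare successive problems through a duality gap, as in Prager and Synge (1947). None of the asymptotic results of HGC is used.

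Section 2 gives the setting and an error decomposition, Section 3 states the results, and Section 4 discusses their scope. Conditions are listed in the Appendix, and proofs are in the Supplementary Material.

## 2 Confounding, Weighting, and Local Imbalance

### 2.1 Setup, notation, and assumptions

Let $(X_i,A_i,Y_i)_{i=1}^n$ be independent copies of $(X,A,Y)$, where $X$ has support $\mathcal X\subseteq\mathbb R^p$ and $A\in[0,1]$. Write $P_X,P_A$ for the marginal laws, $F_A,f_A$ for the distribution function and density of $A$, and $f(a\mid x)>0$ for its conditional density. Let $P_X^n$ be the empirical law of the covariates. Put

$$\mu(x,a)=\mathbb E(Y\mid X=x,A=a),\qquad \mu(a)=\mathbb E\mu(X,a),\qquad w^*(x,a)=\frac{f_A(a)}{f(a\mid x)}.$$

Under consistency and ignorability, $\mu(a)$ is the ADRF. Let $\varepsilon_i=Y_i-\mu(X_i,A_i)$, with conditional variance $\sigma^2(X_i,A_i)$, and let $w_i^*=w^*(X_i,A_i)$.

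### 2.2 The weights and their native space

Let $C_{ij}$ and $D_{ij}$ be the doubly centred matrices of $\|X_i-X_j\|$ and $|A_i-A_j|$. The criterion of HGC is

$$\mathcal D(w)=\frac1{n^2}\sum_{i,j}w_iw_jC_{ij}D_{ij}-\frac1{n^2}\sum_{i,j}(w_i-1)(w_j-1)\{\|X_i-X_j\|+|A_i-A_j|\}.$$

For fixed $\lambda>0$, the PDCOWs $\hat w$ minimize $\mathcal D(w)+\lambda n^{-2}\sum_i w_i^2$ subject to $w_i\ge0$ and $\sum_iw_i=n$.

Let $\phi(x)$ be the function $t\mapsto e^{\sqrt{-1}\,t^\top x}-1$ in $L^2(dt/(c_p\|t\|^{p+1}))$, regarded as a real Hilbert space, where $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$. Lemma 1 of Székely, Rizzo and Bakirov (2007) gives $\|\phi(x)-\phi(x')\|^2=2\|x-x'\|$. Let $\mathbb H$ be the direct sum of $\mathbb R$ and this space.

The native space $\mathcal H$ consists of the functions $g(x,a)=\langle v(a),(1,\phi(x))\rangle$ with $v\in H^1([0,1];\mathbb H)$. Its squared norm is the least value of $\|v(1)\|^2+\int\|v'\|^2$. Constant $v$ give the space $\mathcal H_X$. For bounded $\mathcal X$, the space $\mathcal H_X$ consists of restrictions of functions in the Sobolev space $H^{(p+1)/2}(\mathbb R^p)$ (Lemma A.1). Membership in $\mathcal H$ asks for one dose derivative in that space.

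### 2.3 An error decomposition relative to the oracle

Fix $a_0\in(0,1)$. Put $K_h(t)=K(t/h)/h$, $K_i=K_h(A_i-a_0)$ and $\hat f=n^{-1}\sum_iK_i$. Given a working outcome model $\hat\mu_0(x)$, define

$$\hat\mu_{DR}=P_X^n\hat\mu_0+\frac{\sum_i\hat w_iK_i\{Y_i-\hat\mu_0(X_i)\}}{\sum_iK_i},\qquad \hat\mu_{or}=\frac{\sum_iK_i\{w_i^*\varepsilon_i+\mu(A_i)\}}{\sum_iK_i}.$$

The choice $\hat\mu_0=0$ gives the weighted Nadaraya–Watson estimator $\hat\mu_{NW}$. Its stabilized version $\hat\mu_{NWs}$ has denominator $\sum_i\hat w_iK_i$. The oracle $\hat\mu_{or}$ smooths the pseudo-outcomes of Kennedy et al. (2017), computed from the true nuisance functions.

Define the local imbalance

$$\mathcal I_n(g)=\frac1n\sum_iK_i\Big\{\hat w_ig(X_i,A_i)-\int g(x,A_i)\,dP_X(x)\Big\}.$$

Direct substitution gives

$$\hat\mu_{DR}-\hat\mu_{or}=\frac{\mathcal I_n(\mu-\hat\mu_0)}{\hat f}+\frac1{n\hat f}\sum_iK_i(\hat w_i-w_i^*)\varepsilon_i+(P_X^n-P_X)\hat\mu_0.\tag{1}$$

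Multiplication by $K_h$ can increase a native norm by a factor of order $h^{-3/2}$. Thus $\mathcal D(\hat w)=O_p(1/n)$ bounds the first term only by $O_p(n^{-1/2}h^{-3/2})$, which exceeds the standard error by a factor $1/h$.

## 3 Limit Theory for Penalized Independence Weights

### 3.1 Asymptotic properties of the weights

We begin with the question raised by HGC.

**Theorem 3.1.** *If $\mathbb E[w^*(X,A)^2(1+\|X\|)]<\infty$, then*

$$n\mathcal D(\hat w)+\frac1n\sum_i(\hat w_i-w_i^*)^2\xrightarrow{p}0.$$

*If $w^*$ is also bounded, the same holds under the additional constraint $w_i\le Bn^{1/3}$, for any fixed $B>0$.*

The next theorem controls the first two terms of (1).

**Theorem 3.2.** *Under (C1)–(C4),*

$$\sup_{\|g\|_{\mathcal H}\le1}|\mathcal I_n(g)|=o_p\big((nh)^{-1/2}\big),\qquad \frac1{nh}\sum_{|A_i-a_0|\le h}(\hat w_i-w_i^*)^2\xrightarrow{p}0.$$

The true weights generally leave an imbalance of exact order $(nh)^{-1/2}$. The PDCOWs do better, although they depend on neither $a_0$ nor $h$.

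### 3.2 Estimation with and without augmentation

Our main result is the following.

**Theorem 3.3.** *Assume (C1)–(C5).*

*(a) If $\mu(\cdot,\cdot)\in\mathcal H$, then $\hat\mu_{NW}$ and $\hat\mu_{NWs}$ equal $\hat\mu_{or}+o_p((nh)^{-1/2})$. The PDCOW-weighted local linear estimator is equivalent in the same sense to the local linear smoother of the oracle pseudo-outcomes.*

*(b) If $\|\mu-\hat\mu_0\|_{\mathcal H}=O_p(1)$, then $\hat\mu_{DR}=\hat\mu_{or}+o_p((nh)^{-1/2})$. The model $\hat\mu_0$ may be inconsistent and may be fitted to the same data.*

*(c) Suppose also that (C6) holds. Let $\hat\mu$ be $\hat\mu_{NW}$ or $\hat\mu_{NWs}$ in case (a), or $\hat\mu_{DR}$ in case (b). Then*

$$\sqrt{nh}\Big[\hat\mu-\mu(a_0)-h^2\kappa_2\Big\{\frac{\mu''(a_0)}2+\frac{\mu'(a_0)f_A'(a_0)}{f_A(a_0)}\Big\}\Big]\xrightarrow{d}\mathcal N(0,V),$$

*where $\kappa_2=\int t^2K(t)\,dt$ and*

$$V=\mathbb E\Big[\frac{\sigma^2(X,a_0)}{f(a_0\mid X)}\Big]\int K^2.$$

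**Remark 1.** In case (a), under (C6), suppose that $\check\mu(x)$ converges uniformly in probability to a bounded function $\mu^\dagger(x)$. Then

$$\frac{nh\sum_i\hat w_i^2K_i^2\{Y_i-\check\mu(X_i)\}^2}{(\sum_iK_i)^2}\xrightarrow{p}V+\mathbb E\Big[\frac{\{\mu(X,a_0)-\mu^\dagger(X)\}^2}{f(a_0\mid X)}\Big]\int K^2.\tag{2}$$

If $V>0$ and $nh^5\to0$, Wald intervals therefore have asymptotically exact coverage when $\check\mu$ is consistent, at any rate. Taking $\check\mu$ to be the constant $\hat\mu_{NW}$ gives conservative intervals with no outcome model.

### 3.3 Sharpness of the regularity in the dose

Condition (C3) holds if $|w^*(x,a)-w^*(x,a_0)|\le C|a-a_0|^\alpha$ for some $\alpha>1/2$. This exponent cannot be lowered.

**Proposition 3.4.** *Let $0<\alpha<1/2$, $p=1$, $a_0=1/2$ and $h=n^{-1/5}$, and let $K$ be as in (C4) and (C5). There is a distribution satisfying (C1), (C2), (C5) and (C6) such that $w^*$ is $\alpha$-Hölder in $a$ uniformly in $x$, and $Y=m(X)$ with $m\in\mathcal H_X$, but $\sqrt{nh}\{\hat\mu_{NW}-\mu(a_0)\}$ is not bounded in probability.*

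**Remark 2.** Theorem 3.6 of HGC states the rate $O_p((nh)^{-1/2}+h^2)$ without any regularity of $w^*$. If its differentiability assumption refers to the dose, as it does in their proof, Proposition 3.4 shows that a further condition is needed. That proof applies the portmanteau theorem to an integrand that changes with $h$.

## 4 Discussion

Under our conditions, a single vector of nonnegative weights gives the first-order performance of an estimator that knows both the outcome regression and the generalized propensity score. When the regression function lies in the native space, augmentation as in Theorem 3.3(b) has no first-order effect.

The results are pointwise in the dose and concern a fixed distribution. They do not cover $\lambda=0$, uniform confidence bands, or the Hölder exponent exactly $1/2$. Only Theorem 3.1 allows unbounded covariates.

## Appendix: Regularity conditions

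- **(C1)** There are constants $0<c<C$ with $c\le f(a\mid x)\le C$ on $\mathcal X\times[0,1]$.
- **(C2)** $\mathcal X$ is bounded, and for some $c_0,d_0>0$ we have $\mathbb P(\|X-x\|\le r)\ge c_0r^{d_0}$ for all $x\in\mathcal X$ and $0<r\le1$.
- **(C3)** $\int_0^1\omega(t)t^{-3/2}dt<\infty$, where $\omega(t)=\sup_x\sup_{|a-a_0|\le t}|w^*(x,a)-w^*(x,a_0)|$.
- **(C4)** $K$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$. Also $h\to0$ and $nh^2\to\infty$.
- **(C5)** $K$ is a symmetric probability density, $\sigma^2$ is bounded, and $\mathbb E\mu(X,a_0)^2<\infty$.
- **(C6)** Near $a_0$, the ADRF is $C^2$ and $f_A$ is $C^1$. Each $\sigma^2(x,\cdot)$ is continuous at $a_0$, $\mathbb E(|\varepsilon|^{2+\delta}\mid X,A)$ is bounded for some $\delta>0$, and $nh^5=O(1)$.

Condition (C2) permits discrete, continuous and mixed covariates. It does not require a covariate density.

# Supplementary Material

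## A Additional theoretical results

Put $\psi(x)=(1,\phi(x)-P_X^n\phi)$, $\psi_i=\psi(X_i)$ and $e=(1,0)=P_X^n\psi$. Using $\psi$ in place of $(1,\phi)$ changes native norms by a factor of at most $1+\|P_X^n\phi\|$. This factor is $O_p(1)$ if $\mathbb E\|X\|<\infty$, and it is bounded under (C2). For $\mathbb H$-valued $v$, write $v_i=\langle\psi_i,v\rangle$. Constants $C$ do not depend on $n$ or on the scale $k$ introduced below.

**Lemma A.1.** *Restriction maps $H^{(p+1)/2}(\mathbb R^p)$ continuously into $\mathcal H_X$. If $\mathcal X$ is bounded, this map is onto. In that case, for $\varphi\in C_c^\infty(\mathbb R^p)$ and $r\le1$, multiplication by $\varphi((\cdot-x_0)/r)$ has norm at most $Cr^{-1/2}$ on $\mathcal H_X$.*

### A.1 Designs and duality

A *design* $\nu=(\nu_1,\dots,\nu_n)$ assigns to each unit a probability measure on $[0,1]$. Write $\nu[g]=n^{-1}\sum_i\int g_i\,d\nu_i$, and let $F_\nu$ be the distribution function of $n^{-1}\sum_i\nu_i$. Weights are now functions $w_i\in L^2(\nu_i)$. They are feasible if $w_i\ge0$ and $\nu[w]=1$. With $\rho=\lambda/(2n)$, define

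$$q_w=\nu[w\psi],\qquad B_w(a)=\nu[w\psi1_{[0,a]}]-F_\nu(a)q_w,$$

$$\mathcal J_\nu(w)=\frac1\rho\Big\{\int_0^1\|B_w\|^2+\frac12\|q_w-e\|^2\Big\}+\nu[w^2].$$

For the observed design $\nu_i=\delta_{A_i}$, double centring gives

$$C_{ij}=-\langle\psi_i-e,\psi_j-e\rangle,\qquad D_{ij}=-2\int\{1_{A_i\le a}-F_\nu(a)\}\{1_{A_j\le a}-F_\nu(a)\}\,da.$$

The covariate and dose parts of the second sum in $\mathcal D$ contribute $\|q_w-e\|^2$ and $2\int\langle e,B_w\rangle^2$. Hence $\mathcal D(w)=2\int\|B_w\|^2+\|q_w-e\|^2$, and the PDCOWs minimize $\mathcal J_\nu$.

For every design, $\mathcal J_\nu$ is strongly convex and has a unique feasible minimizer. For $v\in H^1([0,1];\mathbb H)$, Fubini's theorem gives

$$\int_0^1\langle v',B_w\rangle=-\nu[wv]+\Big\langle q_w,\int v\,dF_\nu\Big\rangle.\tag{3}$$

For $s\ge0$ and real $t$, let

$$\mathsf d(s,t)=s^2-2st+t_+^2=(s-t_+)^2+2st_-.$$

**Lemma A.2.** *Let $w$ minimize $\mathcal J_\nu$, and put $B=B_w$ and $q=q_w$. There is $u$ with $u'=B/\rho$ and $w_i=(u_i)_+$ for which the following holds. For any other design $\tilde\nu$, define*

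$$\Gamma(z)=\frac1\rho\Big\{\int\|B_z-B\|^2+\frac12\|q_z-q\|^2\Big\}+\tilde\nu[\mathsf d(z,u)],$$

*where $B_z,q_z$ are computed under $\tilde\nu$. If $\tilde w$ minimizes $\mathcal J_{\tilde\nu}$ and $z$ is feasible for $\tilde\nu$, then*

$$\Gamma(\tilde w)\le4\Gamma(z)+12\mathcal J_\nu(w)\int(F_{\tilde\nu}-F_\nu)^2.\tag{4}$$

We always use the version of the minimizer with $w_i(a)=(u_i(a))_+$ for every $a$.

### A.2 Masked designs

For an interval $J$, the design *masked on $J$* has $\nu_i=P_A(\cdot\mid J)$ if $A_i\in J$, and $\nu_i=\delta_{A_i}$ otherwise. Let $w^J(x,a)$ equal $P_A(J)/\mathbb P(A\in J\mid X=x)$ for $a\in J$, and $w^*(x,a)$ otherwise.

**Lemma A.3.** *Assume the moment condition of Theorem 3.1. Let $J$ be empty, or let it be a fixed interval and assume (C1). The minimizer for the design masked on $J$ satisfies*

$$n\int\|B\|^2+n\|q-e\|^2+\nu[(w-w^J)^2]\xrightarrow{p}0.$$

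*Under (C1) and boundedness of $\mathcal X$, also $\mathbb E\mathcal J_\nu(w)\le C$. This constant depends only on $\lambda$, the constants in (C1), and $\sup_{\mathcal X}\|x\|$.*

Now assume (C1)–(C4). Let

$$\ell_k=2^{-k},\qquad J_k=\{a:|F_A(a)-F_A(a_0)|<\ell_k/2\}.$$

Take $k\ge k_0$ with $k_0$ large, so that $P_A(J_k)=\ell_k$. Let $k_n$ be the largest $k$ with $[a_0-h,a_0+h]\subset J_k$. Then $\ell_{k_n}\asymp h$.

For $k\le k_n$, let $\nu^k$ be masked on $J_k$, and let $\nu^{k_n+1}$ be the observed design. Denote the solutions by $w^k,B^k,q^k,u^k$. The $\sigma$-fields $\mathcal F_k=\sigma(X_1,\dots,X_n,\nu^k)$ increase with $k$. Put $\pi_k[g]=(n\ell_k)^{-1}\sum_{A_i\in J_k}g_i$. On $J_k$ the function $B^k$ is Lipschitz, and

$$(B^k)'=f_A\,\pi_k[w^k\psi-q^k].\tag{5}$$

Fix a smooth $\chi_0$ with values in $[0,1]$ and compact support in $(-1/2,1/2)$, equal to one on $[-1/4,1/4]$. Put $\chi_k=\chi_0(\{F_A-F_A(a_0)\}/\ell_k)$. With bars denoting $P_A$-averages over $J_k$, define

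$$R_k=\int\chi_k\mathfrak e_k\,da,\qquad \mathfrak e_k=\frac{\|(B^k)'\|^2}{\rho f_A}+\pi_k[\{(w^k)'\}^2],$$

$$O_k=\frac1{\ell_k^2}\int_{J_k}\Big\{\frac{\|B^k-\bar B^k\|^2}\rho+\pi_k[(w^k-\bar w^k)^2]\Big\}dP_A,$$

$$L_k=\pi_k[\{\bar w^k-w^*(X,a_0)\}^2].$$

These measure roughness, oscillation and weight error. The cost of revealing one more scale is $G_k=\ell_k^{-2}\Gamma(w^{k+1})$, with $(\nu,\tilde\nu)=(\nu^k,\nu^{k+1})$ in Lemma A.2.

For a small constant $\gamma>0$, put

$$r_k=1/\lceil(n\ell_k^2)^\gamma\rceil,\qquad \omega_k=\sup_{x,\,a\in J_k}|w^*(x,a)-w^*(x,a_0)|,\qquad \eta_k^2=r_k+\ell_k+\omega_k^2/\ell_k.$$

We have $\sum_{k\le k_n}\sqrt{r_k}\le C(nh^2)^{-\gamma/2}\to0$. Together with (C3), this gives

$$\lim_{k_0\to\infty}\limsup_{n\to\infty}\sum_{k=k_0}^{k_n}\eta_k=0.\tag{6}$$

Let $\{x_j\}$ be a maximal $r_k$-separated subset of $\mathcal X$. By (C2) it has at most $Cr_k^{-d_0}$ points. Let $\Omega_k'$ be the event that

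$$\mathcal J_{\nu^k}(w^k)\le1/r_k,\qquad \tfrac12\le\pi_k[1]\le2,\qquad \min_jP_X^n(\|x-x_j\|\le r_k/4)\ge\tfrac12c_0(r_k/4)^{d_0}.$$

For small $\gamma$, Lemma A.3 and the Markov and Chebyshev inequalities give $\mathbb P(\Omega_k')\ge1-Cr_k$. Set

$$\Omega_k=\Omega_k'\cap\{R_k\le1,\ O_k\le1,\ L_k\le1\}\in\mathcal F_k.$$

The next two lemmas hold for sufficiently small $\gamma$ and sufficiently large $k_0$ and $n$.

**Lemma A.4.** *For $k_0\le k\le k_n$, we have $\mathbb E[G_k1_{\Omega_k}]\le C\eta_k^2$.*

**Lemma A.5.** *For $k_0\le k<k_n$, on $\Omega_k$ we have $O_{k+1}\le C(R_k+G_k)$ and*

$$\mathbb E[R_{k+1}+L_{k+1}\mid\mathcal F_k]\le R_k+L_k+C\eta_k+C\eta_k^{-1}\mathbb E[G_k\mid\mathcal F_k].$$

The coefficient one on $R_k+L_k$ matters, because the number of scales diverges.

## B Technical Proofs

### Proof of Lemma A.1

Fourier inversion writes $g(x)-g(0)=\langle\beta,\phi(x)\rangle$, with $\|\beta\|^2$ proportional to $\int|\hat g(t)|^2\|t\|^{p+1}dt$. This proves the first claim.

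Conversely, split $\beta$ at $\|t\|=1$. The outer part gives a constant plus a function in $H^{(p+1)/2}$, both of size at most $C\|\beta\|$. The inner part gives a function that vanishes at zero and has each derivative bounded by $C\|\beta\|$, since $\int_{\|t\|\le1}\|t\|^{1-p}dt<\infty$. Multiplying by a cutoff equal to one on $\mathcal X$ gives a Sobolev extension with controlled norm.

Finally, $H^{(p+1)/2}(\mathbb R^p)$ is a Banach algebra, in which $\varphi((\cdot-x_0)/r)$ has norm at most $Cr^{-1/2}$. ∎

### Proof of Lemma A.2

Choose $u^0$ with $(u^0)'=B/\rho$ and $\int u^0dF_\nu=-(q-e)/(2\rho)$. By (3), the $L^2(\nu)$ gradient of $\mathcal J_\nu$ at $w$ is $2(w_i-u_i^0)_i$. Thus $w$ is the projection of $(u_i^0)_i$ onto the feasible set, so $w_i=(u_i^0+c)_+$ for a scalar $c$. Put $u=u^0+ce$. Since $\nu[w]=1$, we have $|c|\le1+\sup_{i,a}|u_i^0(a)|$. For bounded $\mathcal X$ this gives

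$$\sup_a\|u(a)\|\le C\{1+\sqrt{n\mathcal J_\nu(w)}\}.\tag{7}$$

Let $q^\dagger=q+2\int B(F_{\tilde\nu}-F_\nu)\,da$. Integration by parts shows that $\int u\,dF_{\tilde\nu}+(q^\dagger-e)/(2\rho)=ce$. Define $\Gamma^\dagger$ as $\Gamma$ with $q^\dagger$ in place of $q$. Expanding the squares and using (3) gives

$$\Gamma^\dagger(z)=\mathcal J_{\tilde\nu}(z)-2c\,\tilde\nu[z]+\text{constant}.$$

So $\tilde w$ minimizes $\Gamma^\dagger$ over the feasible set. Each of $\Gamma,\Gamma^\dagger$ is at most twice the other plus $\|q^\dagger-q\|^2/\rho$. This last term is at most $4\mathcal J_\nu(w)\int(F_{\tilde\nu}-F_\nu)^2$, and (4) follows. ∎

### Proof of Lemma A.3 and Theorem 3.1

The moment condition implies $\mathbb E\|X\|<\infty$, because $\mathbb E(w^*\mid X)=1$. Put

$$Q=P_X\otimes P_A,\qquad Q_n=P_X^n\otimes n^{-1}\sum_i\nu_i,\qquad M_z=n^{-1}\sum_i\delta_{X_i}\otimes z_i\nu_i.$$

The measure $M_{w^J}$ is an average of independent measures with mean $Q$. Let

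$$\Phi(x,a)=(1,\phi(x))\otimes(1,-1_{[a,1]})\in\mathbb H\otimes(\mathbb R\oplus L^2[0,1]).$$

This map is continuous, and $\|\Phi\|^2\le2+4\|x\|$. For signed measures $M$ we have $|Mg|\le\|g\|_{\mathcal H}\|M\Phi\|$. Moreover,

$$\int\psi(x)1_{t\le a}\,d(M_z-Q_n)(x,t)=B_z(a)+F_\nu(a)(q_z-e).$$

Hence $\|(M_z-Q_n)\Phi\|^2$ and $\int\|B_z\|^2+\|q_z-e\|^2$ are comparable, up to a factor $C(1+\|P_X^n\phi\|)^2$.

*Upper bound.* Given $\epsilon>0$, there is a finite partition of $\mathcal X\times[0,1]$ into cells of positive $Q$-measure such that $\Phi^\perp=\Phi-\mathbb E_Q(\Phi\mid\text{cell})$ satisfies

$$\int(1+w^J)\|\Phi^\perp\|^2dQ\le\epsilon.$$

To obtain it, take a countable partition on which $\Phi$ has small oscillation. Merge the null cells and a sufficiently remote tail into one fixed cell, and use dominated convergence.

On each cell $c$, set $z=w^JQ_n(c)/M_{w^J}(c)$. These ratios tend to one, and $z$ is feasible with probability tending to one. Since $M_z$ and $Q_n$ have the same cell masses,

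$$(M_z-Q_n)\Phi=M_{w^J}\Phi^\perp-Q_n\Phi^\perp+o_p(n^{-1/2}).$$

Here we used that each $M_{w^J}(\Phi^\perp1_c)$ is a centred average with finite variance.

The first term has second moment at most $\epsilon/n$. In the double sum $Q_n\Phi^\perp$, the diagonal is $O_p(1/n)$. The other terms are centred, and orthogonal unless they share an index, so their total has second moment at most $4\epsilon/n$. Since $\epsilon$ is arbitrary,

$$\mathcal J_\nu(w)\le Qw^J+o_p(1).$$

*Identification.* This bound gives $\nu[w^2]=O_p(1)$, and $M_wv\to Qv$ in probability for every $v\in C_c^\infty(\mathbb R^{p+1})$. Approximate $w^J$ by such $v$ in $L^2(Q/w^J)$. Cauchy–Schwarz and the law of large numbers give $\nu[ww^J]\to Qw^J$. Also $\nu[(w^J)^2]\to Qw^J$. Therefore

$$\mathcal J_\nu(w)-2\nu[ww^J]+\nu[(w^J)^2]\le o_p(1),$$

which is the first assertion.

Taking $J$ empty proves Theorem 3.1. If $w^*$ is bounded, the trial weights obey the cap with probability tending to one, so the same proof covers the capped weights.

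For the bound in expectation, use $z=w^J/\nu[w^J]$. Now $\Phi$ is bounded, and $w^J$ is bounded above and away from zero. The quantities $(M_{w^J}-Q)\Phi$, $(Q_n-Q)\Phi$ and $\nu[w^J]-1$ all have second moments at most $C/n$, which proves the claim. ∎

### Proof of Lemma A.4

Drop the index $k$, write $\tilde\nu=\nu^{k+1}$, and let $I=\{i:A_i\in J\}$. We work on $\Omega_k$ and write $\mathbb E_\Omega Z=\mathbb E[Z1_{\Omega_k}]$.

The symbol $\Lambda$ denotes factors $Cr^{-C'}$, with $C'$ independent of $\gamma$. Only finitely many occur. We choose $\gamma$ so that each satisfies $\Lambda(n\ell^2)^{-1/2}\le Cr$. We shall construct trial weights for (4).

*Step 1: an unbiased trial.* Given $\mathcal F_k$, the doses $A_i$, $i\in I$, are independent. Their densities $p_i$ relative to $\nu_i$ are proportional to $1/w^*(X_i,\cdot)$. They are therefore bounded above and below, and $|p_i-1|\le C\omega$. Put $\tau_i=1/\int p_i\,d\tilde\nu_i$. Then

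$$|\tau_i-1|\le C\omega,\qquad \mathbb E[\tau_i\tilde\nu_i\mid\mathcal F_k]=\nu_i.$$

Define

$$M=\frac1n\sum_I\delta_{X_i}\otimes w_i\nu_i,\qquad \widehat M=\frac1n\sum_I\delta_{X_i}\otimes\tau_iw_i\tilde\nu_i,$$

$$N=\widehat M-M,\qquad H=\frac1n\sum_I(\tilde\nu_i-\nu_i).$$

We write $H(a)=H([0,a])$, which vanishes outside $J$. The definition of $\Omega_k$ gives

$$\sum_I\int(w_i-\bar w_i)^2d\nu_i\le n\ell^2,\qquad \sum_I\int w_i^2d\nu_i\le Cn\ell,\qquad \max_I\sup_Jw_i\le\Lambda\sqrt{n\ell}.\tag{8}$$

For the last bound, use $w_i\le\bar w_i+C\int_J\|u'\|$ and $\int\|u'\|^2\le Cn/r$.

Rosenthal's inequality states that independent centred Hilbert-valued variables satisfy

$$\mathbb E\Big\|\sum\xi_i\Big\|^8\le C\Big\{\Big(\sum\mathbb E\|\xi_i\|^2\Big)^4+\sum\mathbb E\|\xi_i\|^8\Big\}.$$

Applied conditionally with (8), it gives, for every $\mathcal F_k$-measurable function $\Theta(x,t)$ bounded by $C$,

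$$\mathbb E_\Omega\|N\Theta\|^8\le\Lambda(\ell/n)^4.\tag{9}$$

Unconditionally, for $S\subseteq J$, the variable $H(S)$ is an average of $n$ independent centred variables bounded by one, each with variance at most $2P_A(S)$. Thus

$$\mathbb EH(S)^2\le2P_A(S)/n,\qquad \mathbb EH(S)^8\le C(\ell/n)^4.\tag{10}$$

*Step 2: correction profiles.* Partition $\mathcal X$ into the Voronoi cells $V_j$ of the points $x_j$. These have diameter at most $2r$. Partition $J$ into $1/r$ intervals $T_l$ of $P_A$-measure $r\ell$.

Let $\varphi_j$ be a rescaled smooth bump with values in $[0,1]$. It equals one within distance $r/4$ of $x_j$ and vanishes beyond distance $r/3$. Let $\vartheta_l$ be the tent of height two on $T_l$ in the coordinate $F_A$. Then $\int\vartheta_l\,dP_A=r\ell$ and $|\vartheta_l'|\le C/(r\ell)$. For the cell $c=V_j\times T_l$, put $\zeta_c=\varphi_j\vartheta_l$.

For a unit vector $v$, Lemma A.1 gives $\varphi_j\langle v,\psi\rangle=\langle v^\sharp,\psi\rangle$ on $\mathcal X$, with $\|v^\sharp\|\le\Lambda$. By (5),

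$$M(\zeta_c\langle v,\psi\rangle)=-\int\vartheta_l'\langle v^\sharp,B-\bar B\rangle\,da+r\ell\,\pi[1]\langle v^\sharp,q\rangle.$$

Since $\int_J\|B-\bar B\|^2\le C\ell^2/n$ and $\|q-e\|\le\Lambda n^{-1/2}$, it follows that

$$\|M(\zeta_c\psi)-r\ell\,\pi[1]P_X^n(\varphi_j\psi)\|\le\Lambda\sqrt{\ell/n}.$$

On $\Omega_k$ we have $P_X^n\varphi_j\ge r^{d_0}/C$. Taking the first coordinate and then dividing, we obtain

$$M\zeta_c\ge\ell/\Lambda,\qquad \Big\|\frac{M(\zeta_c\psi)}{M\zeta_c}-\frac{P_X^n(\varphi_j\psi)}{P_X^n\varphi_j}\Big\|\le\frac\Lambda{\sqrt{n\ell}}.\tag{11}$$

*Step 3: the corrected trial.* Set

$$\alpha_c=\frac{N(c)}{M\zeta_c},\qquad \beta_l=\frac{H(T_l)}{r\ell\,\pi[1]},\qquad \kappa=\sum_l\beta_l\vartheta_l,\qquad \theta=\kappa-\sum_c\alpha_c\zeta_c.$$

Let $\delta$ be the largest of the $|\alpha_c|$ and $|\beta_l|$. Then $|\theta|\le4\delta$, and (9)–(11) give

$$\mathbb E_\Omega\delta^8\le\Lambda(n\ell)^{-4}.\tag{12}$$

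Take $z_i=\tau_iw_i\{1+\theta(X_i,\cdot)\}$ for $i\in I$, and $z_i=w_i$ otherwise. Put $\Theta_a(x,t)=\psi(x)1_{t\le a}$ and

$$U(a)=\widehat M\{(1+\theta)\Theta_a\}-M\Theta_a-H(a)q.$$

Then $q_z-q=U(1)$ and $B_z-B=U-F_{\tilde\nu}U(1)$. The first part of $\Gamma(z)$ is thus at most $Cn\|U\|_\circ^2$, where $\|U\|_\circ^2=\|U(1)\|^2+\int\|U\|^2$.

Let $\Pi\Theta=\sum_c1_cM(\zeta_c\Theta)/M\zeta_c$. By (5), $U=U_1+U_2+U_3+U_4$, where

$$U_1=N(\Theta_a-\Pi\Theta_a),\qquad U_2=N(\theta\Theta_a),$$

$$U_3=\int_0^a\kappa B'\,dt,\qquad U_4=q\Big\{\int_0^a\kappa\,dF_\nu-H(a)\Big\}.$$

All four vanish to the left of $J$.

*Step 4: the four terms.* For $a\in J$, the quantity $\|(\Theta_a-\Pi\Theta_a)(x,t)\|^2$ is at most $C$ if $a$ and $t$ lie in the same $T_l$, and at most $Cr$ otherwise. Conditional independence and (8) give

$$\mathbb E_\Omega\int_J\|U_1\|^2\le Cr\ell^2/n.$$

To the right of $J$ we have $\Theta_a=\psi$. By (11), $\psi_i-\Pi\psi(X_i,t)$ is within $\Lambda(n\ell)^{-1/2}$ of a vector that does not depend on $t$ and has squared norm at most $Cr$. Also

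$$\sum_I\operatorname{Var}\Big(\tau_i\int w_i\,d\tilde\nu_i\Bigm|\mathcal F_k\Big)\le C(n\ell^2+n\ell\omega^2).$$

Consequently

$$\mathbb E_\Omega\|U_1\|_\circ^2\le Cr(\ell^2+\ell\omega^2)/n+\Lambda/n^2.$$

The term $U_2$ is a sum of at most $\Lambda$ variables of the form (9), with coefficients bounded by $\delta$. Cauchy–Schwarz and (12) give $\mathbb E_\Omega\|U_2\|_\circ^2\le\Lambda/n^2$.

Integration by parts gives $U_3=\kappa(B-\bar B)-\int_0^a\kappa'(B-\bar B)$. Hence $\|U_3\|_\circ^2\le\Lambda\delta^2\ell/n$, and $\mathbb E_\Omega\|U_3\|_\circ^2\le\Lambda/n^2$.

Finally, $U_4$ vanishes outside $J$ and at the endpoints of each $T_l$. For $a\in T_l$, its norm is at most $C\{|H(T_l)|+|H(T_l\cap[0,a])|\}$. By (10), $\mathbb E_\Omega\|U_4\|_\circ^2\le Cr\ell^2/n$.

*Step 5: penalty and feasibility.* Since $z_i=0$ wherever $u_i\le0$, on $\{\delta\le1/4\}$ we have $z\ge0$ and

$$\tilde\nu[\mathsf d(z,u)]\le C(\omega^2+\delta^2)\,\tilde\nu[w^21_J].$$

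By (8), the last factor has conditional mean at most $C\ell$ and conditional second moment at most $\Lambda\ell^2$. The penalty therefore contributes at most $C\ell\omega^2+\Lambda/n$ in expectation.

The first coordinate of $U_1(1)$ is zero. The mass defect is therefore

$$\epsilon=\tilde\nu[z]-1=\langle e,U_2(1)+U_3(1)\rangle,$$

and $\mathbb E_\Omega\epsilon^2\le\Lambda/n^2$. If $\delta\le1/4$ and $|\epsilon|\le1/2$, then $z/(1+\epsilon)$ is feasible, and (7) gives

$$\Gamma(z/(1+\epsilon))\le C\Gamma(z)+\Lambda n\epsilon^2.$$

The rest of $\Omega_k$ has probability at most $\Lambda/n^2$, by Markov's inequality, (12) and $n\ell^2\ge1$. There we use the constant weights, for which (7) gives $\Gamma(1)\le\Lambda n$.

The last term of (4) contributes at most $\Lambda/n$ by (10). Altogether,

$$\mathbb E_\Omega\Gamma(w^{k+1})\le C(r\ell^2+\ell\omega^2)+\Lambda/n\le C\ell^2\eta^2.\qquad∎$$

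### Proof of Lemma A.5

Drop the index $k$ and use tildes for $k+1$. Put $J'=J_{k+1}$ and $\Delta=\tilde B-B$. We have $\tilde\pi\le2\pi$. For $\mathcal F_k$-measurable $g$,

$$|\mathbb E\{(\tilde\pi-\pi)[g]\mid\mathcal F_k\}|\le C\omega\,\pi[|g|].\tag{13}$$

Since $\chi_k=1$ on $J'$, we have $\int_{J'}\mathfrak e\le R\le1$. The definition of $G$ gives

$$\frac1\rho\int\|\Delta\|^2+\frac{\|\tilde q-q\|^2}{2\rho}+\int_{J'}\tilde\pi[\mathsf d(\tilde w,u)]\,dP_A\le\ell^2G.\tag{14}$$

*Step 1: oscillation and weight error.* Recall that $\mathsf d(\tilde w,u)\ge(\tilde w-w)^2$. Poincaré's inequality on $J'$ and (14) give $\tilde O\le C(R+G)$. Jensen's inequality gives

$$\tilde L\le(1+\eta)\tilde\pi[\{\bar w-w^*(X,a_0)\}^2]+C\eta^{-1}\ell(O+G).$$

Since $\ell\le\eta^2$ and $\omega\le\eta$, (13) yields

$$\mathbb E[\tilde L\mid\mathcal F_k]\le L+C\eta+C\eta^{-1}\mathbb E[G\mid\mathcal F_k].$$

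It remains to prove the same inequality for $R$.

*Step 2: an identity for roughness.* Let $W(v)=\pi[\frac12\langle\psi,v\rangle_+^2-\langle q,v\rangle]$. By (5), $\nabla W(u)=B'/f_A$ on $J$. The function $(W\circ u)'=\langle\nabla W(u),u'\rangle$ is Lipschitz. Because $w_i'u_i'=(w_i')^2$ almost everywhere,

$$(W\circ u)''=\mathfrak e,\qquad f_A(W\circ u)'=(\|B\|^2)'/(2\rho).$$

Put $b=\chi_{k+1}'/f_A$. This function is Lipschitz and compactly supported in $J'$. It satisfies $|b|\le C/\ell$, $|b'|\le C/\ell^2$ and $\int b\,dP_A=0$. Two integrations by parts give

$$\int\chi_{k+1}\mathfrak e=-\int b\langle u',B'\rangle=\frac1{2\rho}\int b'\|B\|^2.\tag{15}$$

The same identity holds for the next solution. Expanding $\|B+\Delta\|^2$ and using $\chi_{k+1}\le\chi_k$, we get

$$\tilde R\le R+CG+\int b'\langle u',\Delta\rangle.\tag{16}$$

*Step 3: a finite shift of the dose.* Let $s=\eta\ell^2$ and $T(a)=a-sb(a)$. For small $\eta$, this maps $J'$ onto itself, and $|T(a)-a|\le C\eta\ell$. Put $\xi=(u\circ T-u)/s$.

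We have $\int_{J'}\|u''\|^2\le C/\rho$, so the oscillation of $u'$ on $J'$ is at most $C\sqrt{\ell/\rho}$. Also $\xi'+b'u'=T'(u'\circ T-u')/s$. Therefore

$$\|\xi'+b'u'\|_{L^2}\le\frac C{\ell\sqrt\rho},\qquad \sup\|\xi+bu'\|\le\frac C{\sqrt{\ell\rho}},\qquad \Big\|\int\xi\,dP_A\Big\|\le C\sqrt{\ell/\rho}.\tag{17}$$

The last bound uses $\int b\,dP_A=0$.

For $a,a'\in J'$, the definition of $\mathsf d$ and Taylor's formula give

$$\begin{aligned}\tfrac12\pi[\mathsf d(w(a),u(a'))]&=W(u(a'))-W(u(a))-\langle\nabla W(u(a)),u(a')-u(a)\rangle\\&=\int_a^{a'}(a'-t)\Big\{\mathfrak e(t)-\frac{\langle B'(a),B'(t)\rangle}{\rho f_A(a)}\Big\}dt.\end{aligned}$$

The expression in braces is bounded in absolute value by $C\{\mathfrak e(a)+\mathfrak e(t)\}$. Taking $a'=T(a)$ and integrating gives

$$\int_{J'}\pi[\mathsf d(w,u\circ T)]\,dP_A\le C\eta^2\ell^2.\tag{18}$$

By (14), (17) and integration by parts, the last term of (16) is at most $C\sqrt G+\int\langle\xi,\Delta'\rangle$. Put $y_i=\int w_i\xi_i\,dP_A$ and $y_0=\int\langle q,\xi\rangle\,dP_A$. By (5),

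$$\int\langle\xi,\Delta'\rangle=\int\tilde\pi[\xi(\tilde w-w)]\,dP_A+(\tilde\pi-\pi)[y-y_0]-\tilde\pi[1]\Big\langle\tilde q-q,\int\xi\,dP_A\Big\rangle.\tag{19}$$

*Step 4: the three terms of (19).* For scalars with $w=u_+$ and $\tilde w\ge0$,

$$2(v-u)(\tilde w-w)=\mathsf d(w,v)+\mathsf d(\tilde w,u)-\mathsf d(\tilde w,v).$$

Take $v=u_i\circ T$ and discard the last term. By (14) and (18), the first term of (19) is at most $C\eta+G/\eta$. By (14) and (17), the third is at most $C\sqrt G$.

For the second term, the definition of $\mathsf d$ gives

$$|w_i(u_i\circ T-u_i)|\le w_i\,\mathsf d(w_i,u_i\circ T)^{1/2}+\tfrac12\mathsf d(w_i,u_i\circ T).$$

Hence (8) and (18) imply $\pi[|y|]\le C\ell^{-1/2}$. Next, (5) gives $\pi[1]y_0=\pi[y]-\int\langle\xi,B'\rangle$. This integral is bounded by $C$ in absolute value, by (15), (17) and $\int_{J'}\|B'\|\le C\sqrt{\ell\rho}$. So $|y_0|\le C\ell^{-1/2}$.

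The variables $y_i$ and $y_0$ are $\mathcal F_k$-measurable. By (13), the second term of (19) has conditional expectation at most $C\omega\ell^{-1/2}\le C\eta$. Substituting in (16) and using $\sqrt G\le\eta+G/\eta$ completes the proof. ∎

### Proof of Theorem 3.2

For fixed $k_0$, Lemma A.3 gives $O_{k_0}=o_p(1)$ and $L_{k_0}\le C\omega_{k_0}^2+o_p(1)$, since $w^J$ is constant in $a$ on $J$. The identity (15) at scale $k_0$ gives $R_{k_0}\le C\ell_{k_0}^{-2}n\int\|B^{k_0}\|^2=o_p(1)$.

Fix small $t,\epsilon>0$. By (6), we can choose $k_0$ so that $\sum_k\eta_k\le\epsilon$ for all large $n$, and so that the event

$$E_0=\{R_{k_0}+L_{k_0}\le\epsilon,\ O_{k_0}\le t\}$$

has probability tending to one.

Let $k^*$ be the first $k\ge k_0$ at which $R_k+L_k>t$, or $\Omega_k$ fails, or $k=k_n$. Multiply the inequality of Lemma A.5 by the indicator of $E_0\cap\{k^*>k\}\in\mathcal F_k$, take expectations and sum over $k$. By Lemma A.4,

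$$\mathbb E[(R_{k^*}+L_{k^*})1_{E_0}]\le C\epsilon.$$

Outside an event of probability at most $C\epsilon/t+o(1)$, the following therefore hold:

- $E_0$ and every $\Omega_k'$ occur;
- $R_{k^*}+L_{k^*}\le t$;
- $G_k1_{\Omega_k}\le t$ for every $k$.

In that case $O_{k^*}\le Ct\le1$, by Lemma A.5 or by the definition of $E_0$. So $\Omega_{k^*}$ occurs, which forces $k^*=k_n$. Since $\epsilon$ and $t$ are arbitrary,

$$L_{k_n}+O_{k_n}+G_{k_n}\xrightarrow{p}0.\tag{20}$$

Now take $k=k_n$, and let $\hat B,\hat q$ belong to the observed design. We have

$$\frac1n\sum_{A_i\in J_k}\{\hat w_i-w_i^k(A_i)\}^2\le\ell_k^2G_k,$$

$$\mathbb E\Big[\frac1n\sum_{A_i\in J_k}\{w_i^k(A_i)-\bar w_i^k\}^2\Bigm|\mathcal F_k\Big]\le C\ell_k^2O_k,$$

$$\frac1n\sum_{A_i\in J_k}(\bar w_i^k-w_i^*)^2\le2\ell_k(L_k+\omega_k^2\pi_k[1]).$$

These bounds and (20) prove the second assertion.

By (20) we also have $\int_{J_k}\|\hat B-\bar B^k\|^2=o_p(h^2/n)$. Write $g=\langle v,\psi\rangle$ with $\|v\|_{H^1}\le C$, and put $v_h=K_h(\cdot-a_0)v$. Then $v_h$ is supported in $J_k$ and $\|v_h'\|_{L^2}\le Ch^{-3/2}$. By (3),

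$$\mathcal I_n(g)=-\int\langle v_h',\hat B-\bar B^k\rangle+\frac1n\sum_iK_i\langle\hat q-P_X\psi,v(A_i)\rangle.$$

Uniformly in $g$, the first term is $o_p((nh)^{-1/2})$. The second is $O_p(n^{-1/2})$, because $\|\hat q-e\|$ and $\|e-P_X\psi\|$ are of that order. ∎

### Proof of Theorem 3.3 and of (2)

Theorem 3.2 shows that the first term of (1) is $o_p((nh)^{-1/2})$, even for data-dependent $\hat\mu_0$. The weights do not depend on the outcomes. Given all covariates and doses, the second term is therefore centred, with variance $o_p((nh)^{-1})$.

For the third term, write $\hat\mu_0=\mu(\cdot,a_0)-g(\cdot,a_0)$ with $g=\mu-\hat\mu_0$. Since $\mu(X,a_0)$ has finite variance and $\|(P_X^n-P_X)\phi\|=O_p(n^{-1/2})$, this term is $O_p(n^{-1/2})$. This proves (b), and $\hat\mu_0=0$ gives the claim for $\hat\mu_{NW}$.

Taking $g=1$ in Theorem 3.2 gives $n^{-1}\sum_i\hat w_iK_i=\hat f+o_p((nh)^{-1/2})$, which handles $\hat\mu_{NWs}$. For local linear regression, apply the same arguments to the kernels $t^jK(t)$, $j=0,1,2$. The scaled normal equations differ from the oracle ones by $o_p((nh)^{-1/2})$, and the oracle Gram matrix has an $O_p(1)$ inverse by (C1). This proves (a).

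For (c), dominated convergence gives

$$h\,\mathbb E[K_1^2(w_1^*)^2\varepsilon_1^2]\to f_A(a_0)^2V.$$

Lyapunov's theorem applies to $\sum_iK_iw_i^*\varepsilon_i$. The average $n^{-1}\sum_iK_i\{\mu(A_i)-\mu(a_0)\}$ has variance $O(h/n)$ and mean

$$h^2\kappa_2\{f_A\mu''/2+f_A'\mu'\}(a_0)+o(h^2).$$

Since $\hat f\to f_A(a_0)$, the oracle has the stated limit, and (c) follows.

For (2), apply the triangle inequality to the square root of the left side. Theorem 3.2 lets us replace $\check\mu$ by $\mu^\dagger$. Together with the conditional Markov inequality, it then lets us replace $\hat w_i$ by $w_i^*$. The law of large numbers for the resulting kernel average gives the limit. ∎

### Proof of Proposition 3.4

*Construction.* Choose a Lipschitz $\vartheta$ supported in $[-1,1]$, with $|\vartheta|\le1/2$, $\int\vartheta=0$ and $\int K\vartheta\ne0$. Put $\beta=1/2-\alpha$. For increasing integers $n_j$, chosen below, let

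$$h_j=n_j^{-1/5}<1/2,\qquad \delta_j=h_j^{3+\beta}\le2^{-j-2},\qquad \vartheta_j(a)=h_j^\alpha\vartheta((a-a_0)/h_j).$$

Let $A$ be uniform. Let $\iota$ be independent of $A$, with $\mathbb P(\iota=j)=2^{-j}$ for $j\ge1$. Let $S\in\{-1,1\}$ have conditional mean $\vartheta_\iota(A)$, and put $X=2^{-\iota}+\delta_\iota1_{S=1}$.

The conditional dose densities are $1\pm\vartheta_j$, so (C1) and the Hölder condition hold. Each atom in pair $j$ has mass $2^{-j-1}$, so (C2) holds with $d_0=1$.

Fix $j$ and write $n=n_j$, $h=h_j$ and $g^*=S1_{\iota=j}$. All orders below refer to $n_j\to\infty$. Their constants may depend on $j$, but not on the other $n_{j'}$.

*Removing one gap.* For a function $g$ of $X$, let $\bar g=P_X^ng$ and

$$\mathcal Q(w;g)=4\int\Big[\frac1n\sum_iw_i(g_i-\bar g)\{1_{A_i\le a}-F_\nu(a)\}\Big]^2da+2\Big[\frac1n\sum_iw_i(g_i-\bar g)\Big]^2,$$

where $\nu$ is the observed design. In dimension one, $\mathcal D(w)$ is the dose energy term plus $\int\mathcal Q(w;1_{X>x})\,dx$.

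Remove $[2^{-j},2^{-j}+\delta_j)$ from this integral, and let $w^0$ be the resulting penalized minimizer. It does not depend on the signs $S_i$ with $\iota_i=j$. By Lemma A.3, its reduced criterion is $O_p(1/n)$ and $n^{-1}\sum_i(w_i^0)^2=O_p(1)$. Strong convexity and the optimality of $\hat w$ give

$$\frac1n\sum_i(\hat w_i-w_i^0)^2\le\frac{n\delta_j}\lambda\,\mathcal Q(w^0;1_{X>2^{-j}}).\tag{21}$$

Put $Z_g(a)=n^{-1}\sum_iw_i^0g_i1_{A_i\le a}-a\,\mathbb Eg$. The dose energy term gives $\|Z_1\|_\circ=O_p(n^{-1/2})$. For bounded $g$, it follows that each of $\mathcal Q(w^0;g)$ and $\|Z_g\|_\circ^2$ is at most a constant times the other plus $O_p(1/n)$.

The gaps adjacent to pair $j$ have length at least $2^{-j-2}$. Hence $\|Z_g\|_\circ=O_p(n^{-1/2})$ for $g=1_{\iota<j}$ and $g=1_{\iota\le j}$, and so also for $g=1_{\iota=j}$. Now

$$Z_{g^*}(a)=\frac1n\sum_{\iota_i=j,\,A_i\le a}w_i^0\{S_i-\vartheta_j(A_i)\}+\int_0^a\vartheta_j\,dZ_{1_{\iota=j}}+2^{-j}\int_0^a\vartheta_j.\tag{22}$$

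The three terms have $\|\cdot\|_\circ$-norms $O_p(h^{5/2})$, $O_p(h^{\alpha+2})$ and $O(h^{\alpha+3/2})$. These bounds follow, respectively, from conditional independence of the signs, integration by parts, and $\int\vartheta=0$.

Since $1_{X>2^{-j}}=(1_{\iota<j}+1_{\iota\le j}+g^*)/2$, the right side of (21) is $O_p(h^{1+2\alpha+\beta})$. By Cauchy–Schwarz,

$$\frac1n\sum_i(\hat w_i-w_i^0)K_ig_i^*=O_p(h^{\alpha+\beta/2}).$$

Integrating $K_h(\cdot-a_0)$ against the first two terms of (22) gives $O_p(h^{3/2})$ and $O_p(h^{\alpha+1})$. Therefore

$$\frac1n\sum_i\hat w_iK_ig_i^*=h^\alpha\Big\{2^{-j}\int K\vartheta+o_p(1)\Big\}.$$

*A fixed regression function.* The functions $m_j=\sqrt{\delta_j}\,S1_{\iota=j}$ have mean zero. Their piecewise linear extensions are bounded in $H^1(\mathbb R)$, so they are bounded in $\mathcal H_X$. Define

$$\mathcal T_n(m)=\sqrt{nh}\Big\{\frac{\sum_i\hat w_iK_im(X_i)}{\sum_iK_i}-\mathbb Em(X)\Big\},$$

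with $0/0=0$. Since $\sqrt{n_jh_j\delta_j}\,h_j^\alpha=h_j^{-\beta/2}$, we can choose each $n_j$ so large that $\mathbb P(|\mathcal T_{n_j}(m_j)|>j)\ge1/2$.

The $\mathcal T_n$ are continuous linear maps from $\mathcal H_X$ into the space of random variables with convergence in probability, and we have shown that they are not equicontinuous. By the Banach–Steinhaus theorem, a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous (Rudin, 1991, Theorem 2.6). Hence $\mathcal T_n(m)$ is unbounded in probability for some fixed $m\in\mathcal H_X$. Take $Y=m(X)$. ∎
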